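# Construction Points for Sampling from the Watson Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper we ask how many construction points transformed density rejection needs for the projected Watson density. We first find the worst case over all twice continuously differentiable $T_c$-concave densities, for every $c>-1$. With $n$ optimally placed points, the ratio of the areas below hat and squeeze is then $1+\pi^2/(2(1+c)n^2)$ and the rejection constant is $1+\pi^2/(6(1+c)n^2)$, both up to $O(n^{-3}\log n)$. The hardest log-concave density is $\sin^2$. The Watson density need not be $T_c$-concave, and a single inflection point can in general rule out any such bound. Nevertheless, for $-1<c\le0$ the upper bound on the ratio persists with $\pi+\sqrt3$ in place of $\pi$, uniformly in the dimension $d\ge3$ and the concentration. Finally, choosing $c$ on each interval from the local concavity reduces the error to $O(n^{-3})$, with the same uniformity. This order is optimal unless the density is constant.

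**Keywords** Transformed density rejection · Construction points · Local concavity · Watson distribution

## 1 Introduction

Sablica et al. (2022) give two generators for the Watson distribution. The first uses the envelope of Kent et al. (2018), whose worst rejection constant grows like $\sqrt d$ (see also Power, 2026). The second reduces the problem to a univariate density with at most one inflection point and applies transformed density rejection (Gilks and Wild, 1992; Hörmann, 1995; Botts et al., 2013; Hörmann and Leydold, 2022). Its rejection constant can be pushed towards one by adding construction points, and the authors note that the transformation $c=-1/2$ takes more points than $c=0$. This raises the question of how many points are needed, and whether their number stays bounded as dimension and concentration vary.

For a fixed density and a fixed $c$, the error with $n$ optimal points is known to be asymptotically a density-dependent multiple of $n^{-2}$ (Hörmann et al., 2004; Derflinger and Hörmann, 2005). The same order holds uniformly in related approximation problems for convex functions (Rote, 1992) and log-concave densities (Diakonikolas et al., 2016). For $c=-1/2$, the ratio-of-uniforms method turns hat and squeeze into polygons (Leydold, 2000), and the sharp constants correspond to classical results on convex domains (Lázár, 1947; Fejes Tóth, 1953). To our knowledge, the sharp constant is not known for general $c$, including the log-concave case, and no bound has been given that is uniform over the Watson family. We provide both.

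We then show that the exponent itself can be improved. Botts et al. (2013) allow different transformations on different intervals, and Hörmann et al. (2007) use local concavity to select $c$ for a pole and a tail. Higher order envelopes based on higher derivatives are discussed by Evans and Swartz (2000). As shown below, adapting $c$ on every interval already gives third order for the Watson density, with hats that can still be sampled by elementary inversion.

## 2 The Watson distribution and transformed density rejection

Let $d\ge3$, $\kappa\in\mathbb R$ and $b=(d-3)/2$. If $X\in\mathbb S^{d-1}$ has density proportional to $\exp(\kappa(\mu'x)^2)$, then $|\mu'X|$ has the *projected Watson density*

$$f_{d,\kappa}(x)\propto e^{\kappa x^2}(1-x^2)^b,\qquad 0<x<1.$$

Algorithm 2 of Sablica et al. (2022) turns a draw from $f_{d,\kappa}$ into a draw of $X$ with $O(d)$ operations. We exclude $d=2$, where the projected density has a pole.

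More generally, all densities $f$ below are positive and twice continuously differentiable on an open interval, and vanish outside it. Write $F$ for the distribution function, $l=\log f$ and $v=l'$. Where $v\ne0$, the local concavity is $\operatorname{lc}=(1/v)'$. We use $T_c(y)=(y^c-1)/c$ and $T_0=\log$, so that

$$(T_c\circ f)''=f^cA_c,\qquad A_c=v'+cv^2=(c-\operatorname{lc})v^2 .$$

Construction points divide the support into *cells*, on each of which $T_c\circ f$ must be concave or convex. An end of the support may be a construction point if $l$ extends smoothly to it. The hat $h$ and squeeze $s$ are defined as follows.

- On a concave cell, $T_c\circ h$ is the minimum of the tangents at the two ends and $T_c\circ s$ is the secant.
- On a convex cell, $T_c\circ h$ is the secant and $T_c\circ s$ is the maximum of the tangents.
- An outer cell, which has only one construction point, must be concave. There we use the single tangent and $s=0$.

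Outside the range of $T_c$, the inverse is read as $0$ or $\infty$. Adding a point never raises $h$ or lowers $s$.

The rejection constant is $\alpha=\int h$, and it is bounded by $\rho=\int h/\int s$. Let $\alpha_n(f,c)$ and $\rho_n(f,c)$ be their infima over at most $n$ construction points. For a cell $K$ put

$$G(K)=\int_K(h-s),\qquad E(K)=\int_K(h-f).$$

If the total gap $g=\sum_KG(K)$ is less than one, then $g\le\rho-1\le g/(1-g)$.

**Lemma 1.** *Let $c\in\mathbb R$, let $K=[x_1,x_2]$ be a cell of length $\Delta$ between two construction points, and let $\eta=(1+|c|)\Delta\max_K|v|\le1/6$. Then, with absolute implied constants,*

$$e^{-O(\eta)}\Delta^3\min_K|A_c|\le\frac{8G(K)}{f(x_1)}\le e^{O(\eta)}\Delta^2\int_K|A_c|\,dx .$$

*If $K$ is concave, then*

$$E(K)=e^{O(\eta)}\frac{f(x_1)}2\min_{y\in K}\int_K(x-y)^2|A_c(x)|\,dx .$$

*Proof.* Rescale so that $f(x_1)=1$, and put $u=T_c\circ f$. On $K$ we have $f^c=e^{O(\eta)}$, and $u$, its secant and both tangents are bounded in modulus by $3\Delta\max_K|v|$. On this range, the derivative $(1+cz)^{1/c-1}$ of $T_c^{-1}$ is $e^{O(\eta)}$. Hence it suffices to compute the areas for $u$, where $u''=e^{O(\eta)}A_c$.

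Let $a_1,a_2\ge0$ be the absolute differences between the slopes of the tangents and that of the secant. The three lines enclose a triangle of area

$$\frac{\Delta^2a_1a_2}{2(a_1+a_2)} .$$

As $a_1+a_2=\int_K|u''|$ and $a_i\ge\Delta\min_K|u''|/2$, the bounds for $G$ follow. If we switch from the left to the right tangent at $y$, Taylor's formula gives $\frac12\int_K(x-y)^2|u''|\,dx$ for the area between the tangents and $u$. The hat corresponds to the best $y$. □

## 3 Simulating from $T_c$-concave densities

Let $c>-1$. Here and in Section 4.1, implied constants depend only on $c$ unless stated otherwise. We pass to the quantile scale $p=F(x)$ and define

$$J(p)=f(x)^{1+c},\qquad \sigma=\frac{J'}{J}=(1+c)\frac vf,\qquad q=-\frac{J''}{J}=-\sigma'-\sigma^2=-(1+c)\frac{A_c}{f^2}.$$

Thus $f$ is $T_c$-concave if and only if $J$ is concave on $(0,1)$, a known characterization (Bobkov, 1996, 2007). In that case

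$$-\frac1{1-p}\le\sigma(p)\le\frac1p. \tag{1}$$

**Lemma 2.** *There is $\lambda_0=\lambda_0(c)>0$ with the following property. Let $K$ be a cell between two construction points, with probability $P$, and let $\lambda=P\max_K|\sigma|\le\lambda_0$. Then*

$$e^{-O(\lambda)}P^3\min_K|q|\le8(1+c)G(K)\le e^{O(\lambda)}P^2\int_K|q|\,dp .$$

*If $K$ is concave, then*

$$2(1+c)E(K)=e^{O(\lambda)}\min_{p^*}\int_K(p-p^*)^2q\,dp .$$

*Proof.* On $K$, $\log f$ varies by at most $\lambda/(1+c)$. Hence $dp=e^{O(\lambda)}f(x_1)\,dx$ and $\eta=O(\lambda)$. Now apply Lemma 1. □

Define a function $\varphi$ on $(0,1)$ by

$$p(\theta)=\frac{\theta-\sin\theta\cos\theta}{\pi},\qquad\varphi(p(\theta))=\sin^2\theta,\qquad0<\theta<\pi .$$

Direct differentiation gives

$$dp=\frac2\pi\varphi\,d\theta,\qquad\varphi'=\pi\cot\theta,\qquad\varphi''=-\frac{\pi^2}{2\varphi^2},\qquad\int_0^1\varphi'^2\,dp=\pi^2. \tag{2}$$

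Note that $\varphi$ is symmetric about $1/2$, and that $p\asymp\theta^3$ and $\varphi\asymp\theta^2$ for $\theta\le\pi/2$.

Let $f_c^*$ be the density, unique up to translation, with $J=\varphi$. It is $T_c$-concave and has $q=\pi^2/(2\varphi^3)$. If $\Theta$ is the angle between a uniform point of $\mathbb S^3$ and a fixed axis, then $f_c^*$ is the density of

$$\frac2\pi\int_{\pi/2}^\Theta(\sin\theta)^{2c/(1+c)}\,d\theta .$$

Up to location and scale, this is the $\sin^2$ density for $c=0$, the semicircle density for $c=1$, and Student's $t_3$ density for $c=-1/2$.

**Lemma 3.** *If $f$ is $T_c$-concave, then $\int_0^1q\varphi^2\,dp\le\pi^2$. Moreover, the integrals of $q\varphi^2$ over $(0,p(\theta))$ and $(1-p(\theta),1)$ are $O(\theta)$.*

*Proof.* We use Picone's identity

$$q\varphi^2=\varphi'^2-(\varphi'-\sigma\varphi)^2-(\sigma\varphi^2)'.$$

By (1), $|\sigma|\varphi^2=O(\theta)$ at $p(\theta)$ and at $1-p(\theta)$ for $\theta\le\pi/2$. By (2), $\int_0^{p(\theta)}\varphi'^2\,dp\le2\pi\theta$. Integrating the identity gives both claims. □

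Together with Hölder's inequality, the lemma gives

$$\Big(\int|fA_c|^{1/3}\,dx\Big)^3\le\frac{4\pi^2}{1+c},$$

with equality for $f_c^*$. In the quantile scale this is an extremal Sturm–Liouville estimate of the type studied by Egorov and Kondratiev (1996). The left side governs the known asymptotics for a fixed density. The next theorem also covers densities that vary with $n$.

**Theorem 1.** *Let $c>-1$. With suprema over all $T_c$-concave densities,*

$$\sup_f\rho_n(f,c)=1+\frac{\pi^2}{2(1+c)n^2}+O\Big(\frac{\log n}{n^3}\Big),$$

$$\sup_f\alpha_n(f,c)=1+\frac{\pi^2}{6(1+c)n^2}+O\Big(\frac{\log n}{n^3}\Big)$$

*as $n\to\infty$. The same expansions hold for the single density $f_c^*$. For every $T_c$-concave $f$, the bound on $\rho$ is achieved by the quantiles $F^{-1}(p(k\pi/n))$, $k_0\le k\le n-k_0$, and at most one further point in each tail. Here $k_0$ depends only on $c$.*

*Proof. Inner cells.* Fix a shift $\zeta\in[0,1)$ and use the quantiles at $\theta_k=(k+\zeta)\pi/n$ for $k_0\le k\le n-k_0$. Let $K_k$ be the cell between $\theta_k$ and $\theta_{k+1}$, and put $k^*=\min(k,n-k)$. By (1), $\lambda=O(1/k^*)$, so Lemma 2 applies once $k_0\ge4$ is large enough. On $K_k$, $\varphi$ varies by a factor $1+O(1/k^*)$, and by (2) the probability of $K_k$ is $2\varphi(\xi)/n$ for some $\xi$ in the cell. Hence

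$$G(K_k)\le\frac{1+O(1/k^*)}{2(1+c)n^2}\int_{K_k}q\varphi^2\,dp .$$

By Lemma 3, the cells with $2^j\le k^*<2^{j+1}$ contribute $O(1/n)$ to $\sum_k(k^*)^{-1}\int_{K_k}q\varphi^2\,dp$. There are $O(\log n)$ such groups, so that

$$\sum_kG(K_k)\le\frac{\pi^2}{2(1+c)n^2}+O\Big(\frac{\log n}{n^3}\Big). \tag{3}$$

For $E(K_k)$, take $p^*$ at the midpoint of the cell in the variable $\theta$. The same estimates give

$$\sum_kE(K_k)\le\frac{2}{(1+c)\pi^2}\int_0^1D_\zeta(\theta)^2q\varphi^2\,dp+O\Big(\frac{\log n}{n^3}\Big),$$

where $D_\zeta(\theta)$ is the distance from $\theta$ to the lattice $(\mathbb Z+\zeta+\frac12)\pi/n$. The average of $D_\zeta(\theta)^2$ over $\zeta$ is $\pi^2/(12n^2)$. By Lemma 3, for some $\zeta$ the first term is therefore at most $\pi^2/(6(1+c)n^2)$.

*Tails.* Let $y$ be the leftmost point chosen so far, so that $\delta=F(y)=O(n^{-3})$. Let $I$ be the maximal interval to the left of $y$, ending in $y$, on which $f>f(y)/2$. Its length is at most $2\delta/f(y)$. By (1), $v(y)\ge-2f(y)/(1+c)$. Thus for large $n$, the hat given by the tangent at $y$ is at most $2f(y)$ on $I$, and its area there is at most $4\delta$.

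If $I$ does not reach the end of the support, add its left end $x_0$ as a construction point. With $p_0=F(x_0)$ we have $J(\delta)=2^{1+c}J(p_0)$, so concavity gives $\sigma(p_0)\ge(2^{1+c}-1)/\delta$. The area below the hat to the left of $x_0$ is at most

$$\frac{f(x_0)}{(1+c)v(x_0)}=\frac1{\sigma(p_0)}=O(\delta).$$

The right tail is treated alike. We have used at most $n$ points, so both upper bounds follow, the first with $\zeta=0$.

*Lower bounds.* Take any $n$ points for $f_c^*$. Add $O(\log n)$ quantiles, equally spaced in $\log(p/(1-p))$ between $p=n^{-3}$ and $p=1-n^{-3}$, so that Lemma 2 applies to all cells $K_i$ in this range. Let $\lambda_i$ and $\Delta_i$ be the lengths of $K_i$ in the variables $\log(p/(1-p))$ and $\theta$. Then

$$\sum_i\lambda_i=O(\log n),\qquad\sum_i\Delta_i=\pi-O(1/n).$$

By (1), $\lambda=O(\lambda_i)$ and $\varphi$ varies by a factor $e^{O(\lambda_i)}$ on $K_i$. Lemma 2 and (2) now give

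$$G(K_i)\ge\frac{e^{-C\lambda_i}\Delta_i^3}{2\pi(1+c)},\qquad E(K_i)\ge\frac{e^{-C\lambda_i}\Delta_i^3}{6\pi(1+c)} .$$

Finally, by Hölder's inequality,

$$\sum_ie^{-C\lambda_i}\Delta_i^3\ge\frac{(\sum_i\Delta_i)^3}{(\sum_ie^{C\lambda_i/2})^2}\ge\frac{(\pi-O(1/n))^3}{(n+O(\log n))^2}.$$

The added points did not increase $\rho$ or $\alpha$, so the lower bounds follow. □

## 4 Simulating from the projected Watson density

For $f=f_{d,\kappa}$ we have

$$v(x)=2\kappa x-\frac{2bx}{1-x^2}=\frac{2x(\kappa-b-\kappa x^2)}{1-x^2}. \tag{4}$$

Observe that $v$ is concave on $[0,1)$ and $v(0)=0$. The density is constant for $(d,\kappa)=(3,0)$. In all other cases $1/v$ is a rational function with a pole at $0$, so that $\operatorname{lc}$ is not constant.

### 4.1 Fixed transformation

A bound on the number of inflection points does not by itself control the number of construction points. Consider $f(x)=1/(nx)$ on $(1,e^n)$. It is $T_c$-convex, with $\sigma=-(1+c)n$ and $q=-\sigma^2$. Any $n$ points can be refined to $O(n)$ points for which Lemma 2 applies, and its lower bound then shows that $\rho_n(f,c)-1$ stays away from zero. For the Watson density, this behaviour is excluded by the concavity of $v$.

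**Lemma 4.** *Let $f=f_{d,\kappa}$ and $-1<c\le0$. There is $x_w\in[0,1]$ such that $T_c\circ f$ is convex on $(0,x_w)$ and concave on $(x_w,1)$. For $0<y<x_w$ the following holds:*

*(1) $0\le p\,\sigma(p)\le4/3$ at $p=F(y)$.*

*(2) The area below the secant hat on $[0,y]$ is at most $2F(y)$.*

*Proof.* The set where $v'>0$ is an initial interval. On it, $v$ is positive and increasing, so $A_c=v'+cv^2$ is non-increasing. Elsewhere $A_c\le0$. This gives $x_w$ (compare Proposition 3 of Sablica et al., 2022), with $v$ positive and increasing on $(0,x_w)$.

(1) By concavity, $v(x)\ge xv(y)/y$ for $x\le y$. Hence $l(y)-l(x)\ge v(y)(y^2-x^2)/(2y)$. With $z^2=yv(y)/2$ we obtain

$$\frac{F(y)v(y)}{f(y)}\le2ze^{-z^2}\int_0^ze^{t^2}\,dt .$$

The right side is at most $4/3$. Indeed, $\int_0^ze^{t^2}dt-2e^{z^2}/(3z)$ is maximal at $z=\sqrt2$, where it equals

$$\sqrt2\sum_{k\ge0}\frac{2^k}{k!}\Big(\frac1{2k+1}-\frac13\Big).$$

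The terms with $k\le4$ sum to $-2/945$, and all others are negative. As $0<1+c\le1$, the claim follows.

(2) By the power mean inequality it suffices to consider $c=0$. With $\Lambda=l(y)-l(0)$, the hat then has area $yf(y)(1-e^{-\Lambda})/\Lambda$. Concavity of $v$ gives $\Lambda\ge yv(y)/2$, so $v\le2\Lambda/y$ on $[0,y]$. Hence $F(y)\ge yf(y)(1-e^{-2\Lambda})/(2\Lambda)$, which is at least half the area of the hat. □

**Theorem 2.** *Let $-1<c\le0$. As $n\to\infty$, uniformly in $d\ge3$ and $\kappa\in\mathbb R$,*

$$\rho_n(f_{d,\kappa},c)\le1+\frac{(\pi+\sqrt3)^2}{2(1+c)n^2}+O\Big(\frac{\log n}{n^3}\Big).$$

*If $(d,\kappa)\ne(3,0)$, then $\rho_n(f_{d,\kappa},c)\ge1+\beta n^{-2}$ for some $\beta=\beta(d,\kappa,c)>0$.*

*Proof.* Put $w=F(x_w)$. Note that $x_w=1$ is possible only for $d=3$, where $l$ extends smoothly to $1$. For $p\le w$, integration by parts and Lemma 4(1) give

$$\int_0^p|q(t)|t^{4/3}\,dt=\sigma(p)p^{4/3}+\int_0^p\sigma(t)t^{1/3}\Big(t\sigma(t)-\frac43\Big)dt\le\frac43p^{1/3}. \tag{5}$$

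On $[0,x_w]$ we use the point $0$ and the quantiles of order $w(k/n_1)^3$ for $k_0\le k\le n_1$. By Lemma 4(2), the first cell has gap $O(n_1^{-3})$. The cell starting at index $k$ has $\lambda=O(1/k)$ and probability $3w^{1/3}\xi^{2/3}/n_1$ for some $\xi$ in it. By Lemma 2, its gap is at most

$$\frac{9w^{2/3}(1+O(1/k))}{8(1+c)n_1^2}\int_K|q|p^{4/3}\,dp .$$

Summing with (5), and grouping dyadically as for (3), bounds the gap on $[0,x_w]$ by

$$\frac{3w}{2(1+c)n_1^2}+O\Big(\frac{\log n_1}{n_1^3}\Big).$$

On $(x_w,1)$ we apply the construction of Theorem 1 with $n_2$ points to the $T_c$-concave density $f/(1-w)$. The gap there is at most

$$\frac{\pi^2(1-w)}{2(1+c)n_2^2}+O\Big(\frac{\log n_2}{n_2^3}\Big).$$

An empty part is omitted. Choosing $n_1=\lfloor\sqrt3\,n/(\pi+\sqrt3)\rfloor$ and $n_2=\lfloor\pi n/(\pi+\sqrt3)\rfloor$ proves the upper bound.

For the lower bound, choose a compact interval on which $A_c$ has no zero. After adding a number of points that does not depend on $n$, Lemma 1 shows that every cell of length $\Delta$ in this interval has gap at least a fixed multiple of $\Delta^3$. Hölder's inequality completes the proof. □

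### 4.2 Transformation adapted to the local concavity

The error in Lemma 1 is driven by $A_c=(c-\operatorname{lc})v^2$. This suggests taking $c=\min_K\operatorname{lc}$ on the cell $K$. Then $f$ is $T_c$-concave on $K$, and $A_c$ is itself of the order of the cell length. The hat still consists of *$T$-linear* pieces, that is, functions $(a_0+a_1x)^{1/c}$ or $e^{a_0+a_1x}$, whose integrals have elementary inverses. The difficulty is that $\operatorname{lc}$ is unbounded at $0$ and at the mode, on scales that depend on $d$ and $\kappa$.

Let $m$ be the mode, so that $m=\sqrt{1-b/\kappa}$ if $\kappa>b$ and $m=0$ otherwise. We treat the two sides of $m$ separately, omitting an empty one. On a given side put $u=|x-m|$ and $y(u)=l(m)-l(x)$. Let $u_j$ solve $y(u_j)=j$, or be the length of the side if the level $j$ is not reached.

**Lemma 5.** *Let $f=f_{d,\kappa}$ with $(d,\kappa)\ne(3,0)$, and let $t$ be the distance from $x\in(0,1)$ to $\{0,m,1\}$. Then the following holds:*

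*(1) $|v'/v|\le5/t$, $\ |\operatorname{lc}|\le5/(t|v|)$ and $|\operatorname{lc}'|\le30/(t^2|v|)$.*

*(2) $y(u')/u'\ge y(u)/(2u)$ for $0<u\le u'$ on the same side.*

*Proof.* (1) By (4), $v$ has at most five complex zeros and poles, counted with multiplicity. Each of them is purely imaginary, or equals $0$ or $\pm m$, or is real with modulus at least one. So all are at distance at least $t$ from $x$. For $R=v'/v$ this gives $|R|\le5/t$ and $|R'|\le5/t^2$. Now use $\operatorname{lc}=-R/v$ and $\operatorname{lc}'=(R^2-R')/v$.

(2) The ratio $y(u)/u$ is the mean of $|v|$ over the points within distance $u$ of $m$ on the given side. To the right of $m$, $|v|$ is increasing. To the left, it is concave and nonnegative, so its mean over any interval is at least half its maximum there. □

The construction is given in Algorithm 1, where $k_0$ is a sufficiently large absolute constant. It does not use the distribution function. Since $\operatorname{lc}$ is rational of bounded degree, each minimum involves only boundedly many candidate points.

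**Algorithm 1** Setup for $f_{d,\kappa}$ with adapted transformation

```
L ← ⌈6 log n⌉
for each side of m do
    for j = 0, …, L−1 with u_j < u_{j+1} do
        B_j ← {u_j ≤ u ≤ u_{j+1}};  n_j ← ⌈n exp(−j/8)⌉
        cut B_j at the distances (|B_j|/2)(k/n_j)^4,
            k = 1, …, n_j, from both of its ends
        for each cell K of B_j do
            if K is among the first k_0 cells from an end then
                h ← max_K f;  s ← 0
            else
                c ← min_K lc                  ▷ f is T_c-concave on K
                build h and s from the tangents and secant of T_c∘f
    for u > u_L:  h ← f(m) exp(−Lu/(2u_L));  s ← 0        ▷ tail
```

**Theorem 3.** *Let $d\ge3$, $\kappa\in\mathbb R$ and $(d,\kappa)\ne(3,0)$.*

*(1) There is an absolute constant $C$ such that, for $n\ge2$, Algorithm 1 yields a hat and a squeeze for $f_{d,\kappa}$ with at most $Cn$ pieces and $\int(h-s)\le Cn^{-3}$.*

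*(2) There is $\beta=\beta(d,\kappa)>0$ such that every hat for $f_{d,\kappa}$ with $n$ $T$-linear pieces has rejection constant at least $1+\beta n^{-3}$, whatever the values of $c$ on the pieces.*

*Proof.* (1) All implied constants in this part are absolute. The number of pieces is $O(\sum_{j<L}n_j)=O(n)$.

Since $f\ge f(m)/e$ on $B_0$, we have $f(m)u_1\le e$. By Lemma 5(2), $u_j\le2ju_1$. Therefore

$$M_j:=|B_j|\max_{B_j}f\le2e(j+1)e^{-j}.$$

The same lemma shows that the tail hat, if present, majorizes $f$. Its area is at most

$$f(m)\frac{2u_L}{L}e^{-L/2}\le4e\,n^{-3}.$$

Fix a block $B_j$. The cells with a constant hat have total length $O(|B_j|n_j^{-4})$, and so total gap $O(M_jn_j^{-4})$.

For $x$ in the interior of $B_j$, let $\tau(x)\le t$ be the distance to the nearer end of $B_j$. By Lemma 5(1), $|v|$ varies by a bounded factor within distance $\tau(x)/2$ of $x$. As $\int_{B_j}|v|\le1$, it follows that $|v(x)|=O(1/\tau(x))$.

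Now let $K$ be the cell starting at index $k\ge k_0$, with length $\Delta$ and $\tau=\min_K\tau(x)$. Then

$$\tau=\frac{|B_j|k^4}{2n_j^4},\qquad\Delta=O\Big(\frac{|B_j|k^3}{n_j^4}\Big).$$

Thus $\Delta/\tau=O(1/k)$, and $|v|$ varies by a bounded factor on $K$. For $c=\min_K\operatorname{lc}$, Lemma 5(1) gives

$$(1+|c|)\max_K|v|=O(1/\tau),\qquad\max_K|A_c|=O(\Delta/\tau^3).$$

Hence $\eta=O(1/k)$, which is at most $1/6$ if $k_0$ is large enough. The constants in Lemma 1 do not depend on $c$, so

$$G(K)=O\Big(\frac{\Delta^4}{\tau^3}\max_{B_j}f\Big)=O(M_jn_j^{-4}).$$

The gap on $B_j$ is therefore $O(M_jn_j^{-3})=O((j+1)e^{-5j/8}n^{-3})$. Summing over $j$ proves the claim.

(2) Here constants may depend on $d$ and $\kappa$. Put $r=1/v$, and choose a compact interval $I\subset(0,1)$ on which $v$ and $r''=\operatorname{lc}'$ have no zeros. The pieces of the hat cut $I$ into at most $n$ intervals. Let $K$ be one of them, of length $\Delta$, and suppose that $\int_K(h-f)\le\gamma\Delta^4$.

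Divide $K$ into eleven equal parts. Each of the six odd-numbered parts contains a point with $0\le\log(h/f)=O(\gamma\Delta^3)$. Apply the mean value theorem to the first, second and third pair of these points. This yields three points, at mutual distances at least $\Delta/11$, where

$$(\log h)'-v=O(\gamma\Delta^2).$$

For small $\gamma$, $h$ is thus not constant on $K$, and $1/(\log h)'$ is an affine function that agrees with $r$ up to $O(\gamma\Delta^2)$ at the three points. Taking second divided differences gives $r''=O(\gamma)$ somewhere in $K$. This is impossible for a sufficiently small fixed $\gamma>0$.

Hence $\int_K(h-f)>\gamma\Delta^4$ for every $K$, and Hölder's inequality gives $\int(h-f)\ge\gamma|I|^4n^{-3}$. □

## 5 Comparison of the bounds

Table 1 translates the results into the number of points needed for $\rho\le1+\varepsilon$ as $\varepsilon\to0$. The numerical entries are leading terms, valid up to $O(\log(1/\varepsilon))$.

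| | $c=0$ | $c=-1/2$ | adapted $c$ |
|---|---|---|---|
| $T_c$-concave densities, exact worst case | $\pi/\sqrt{2\varepsilon}$ | $\pi/\sqrt{\varepsilon}$ | – |
| Watson, upper bound for all $d\ge3$ and $\kappa$ | $(\pi+\sqrt3)/\sqrt{2\varepsilon}$ | $(\pi+\sqrt3)/\sqrt{\varepsilon}$ | $O(\varepsilon^{-1/3})$ |

Table 1: Number of construction points for the accuracy $\varepsilon$.

In particular, the worst case for $c=-1/2$ takes asymptotically $\sqrt2$ times as many points as that for $c=0$.

The results count construction points, and not the work of locating them. Theorems 1 and 2 concern the classical hat with two tangents per cell, rather than the variant and splitting rule implemented in Tinflex. We do not claim that $\pi+\sqrt3$ is sharp. The constant in Theorem 3 has not been optimized, and we report no timings.

## 6 Conclusions

In this paper we quantified the size of the setup of transformed density rejection. For smooth $T_c$-concave densities with $c>-1$, the worst case number of construction points for the accuracy $\varepsilon$ is

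$$\frac{\pi}{\sqrt{2(1+c)\varepsilon}}+O\Big(\log\frac1\varepsilon\Big).$$

It is achieved, apart from the tails, by quantiles whose orders depend neither on the density nor on $c$.

For the projected Watson density with $d\ge3$ and $-1<c\le0$, the inflection point raises this bound asymptotically by at most the factor $1+\sqrt3/\pi$, whatever the dimension and concentration. If $c$ follows the local concavity, then $O(\varepsilon^{-1/3})$ points suffice uniformly, and for a non-constant Watson density no hat with $T$-linear pieces has a better order.

## References

S. G. Bobkov. Extremal properties of half-spaces for log-concave distributions. *Annals of Probability*, 24:35–48, 1996.

S. G. Bobkov. Large deviations and isoperimetry over convex probability measures with heavy tails. *Electronic Journal of Probability*, 12:1072–1100, 2007.

C. Botts, W. Hörmann, and J. Leydold. Transformed density rejection with inflection points. *Statistics and Computing*, 23:251–260, 2013.

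G. Derflinger and W. Hörmann. Asymptotically optimal design points for rejection algorithms. *Communications in Statistics – Simulation and Computation*, 34:879–893, 2005.

I. Diakonikolas, D. M. Kane, and A. Stewart. Efficient robust proper learning of log-concave distributions. Preprint, 2016.

Yu. Egorov and V. Kondratiev. *On Spectral Theory of Elliptic Operators*. Birkhäuser, 1996.

M. Evans and T. Swartz. *Approximating Integrals via Monte Carlo and Deterministic Methods*. Oxford University Press, 2000.

L. Fejes Tóth. *Lagerungen in der Ebene, auf der Kugel und im Raum*. Springer, 1953.

W. R. Gilks and P. Wild. Adaptive rejection sampling for Gibbs sampling. *Applied Statistics*, 41:337–348, 1992.

W. Hörmann. A rejection technique for sampling from T-concave distributions. *ACM Transactions on Mathematical Software*, 21:182–193, 1995.

W. Hörmann and J. Leydold. A generalized transformed density rejection algorithm. Research report, WU Vienna, 2022.

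W. Hörmann, J. Leydold, and G. Derflinger. *Automatic Nonuniform Random Variate Generation*. Springer, 2004.

W. Hörmann, J. Leydold, and G. Derflinger. Inverse transformed density rejection for unbounded monotone densities. *ACM Transactions on Modeling and Computer Simulation*, 17(4), 2007.

J. T. Kent, A. M. Ganeiber, and K. V. Mardia. A new unified approach for the simulation of a wide class of directional distributions. *Journal of Computational and Graphical Statistics*, 27:291–301, 2018.

D. Lázár. Sur l'approximation des courbes convexes par des polygones. *Acta Scientiarum Mathematicarum (Szeged)*, 11:129–132, 1947.

J. Leydold. Automatic sampling with the ratio-of-uniforms method. *ACM Transactions on Mathematical Software*, 26:78–98, 2000.

S. Power. A complexity bound for the Kent–Ganeiber–Mardia sampler for the Bingham distribution. arXiv:2608.20475, 2026.

G. Rote. The convergence rate of the sandwich algorithm for approximating convex functions. *Computing*, 48:337–361, 1992.

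L. Sablica, K. Hornik, and J. Leydold. Random sampling from the Watson distribution. Research report, WU Vienna, 2022. doi: 10.57938/6e5ffebc-7ad2-4225-9909-d8833529e808.
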